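\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defin}{Definition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{ex}{Example}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}^{d-1}_+}
\newcommand{\Pd}{\mathcal{P}_d^*}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bT}{\boldsymbol{\Theta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bo}{\mathbf{0}}
\DeclareMathOperator{\RV}{RV}
\DeclareMathOperator{\SRV}{SRV}

\numberwithin{equation}{section}

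\title{A short proof that sparse regular variation\\ is equivalent to regular variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The direction of a large nonnegative random vector can be recorded by dividing the vector by its norm, or by rescaling it and projecting it onto the simplex. The first choice leads to regular variation and the second to sparse regular variation. Meyer and Wintenberger showed that the two notions agree under a differentiability assumption, and expressed each angular limit in terms of the other. We give a short and self-contained proof of their theorem. The difficult implication follows from one inequality for the projection and from Cauchy's criterion, and it does not need the differentiability assumption. The formula for the spectral measure is then obtained from the law of total probability.
\end{abstract}

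\section{Introduction}\label{sec:intro}

Multivariate Extreme Value Theory describes how the components of a random vector become large together. Its basic model is regular variation, see for instance \citet{resnick}. A random vector $\bX\in\R^d_+$ has this property when there are $\alpha>0$ and a random vector $\bT$ on the simplex $\Sp$ such that
\begin{equation}\label{eq:rv_intro}
\P\big(|\bX|>ty,\ \bX/|\bX|\in B \mid |\bX|>t\big)\to y^{-\alpha}\,\P(\bT\in B)\,,\quad t\to\infty\,,
\end{equation}
for every $y\geq1$ and every Borel set $B\subset\Sp$ with $\P(\bT\in\partial B)=0$. Here $|\cdot|$ is the $\ell^1$-norm, and the law of $\bT$ is the \emph{spectral measure}.

The spectral measure may charge faces of the simplex which $\bX/|\bX|$ never visits. Several methods have been designed to find these faces, see \citet{goix} and the survey of \citet{engelke}. \citet{mw21} use the Euclidean projection $\pi(\bX/t)$ onto the simplex in place of $\bX/|\bX|$, and call the resulting notion \emph{sparse regular variation}. It underlies the clustering procedure of \citet{mw24} and the information criteria of \citet{butsch}. Both works refer to Theorem 1 of \citet{mw21} for the link with \eqref{eq:rv_intro}. That theorem states that the two notions are equivalent under a differentiability assumption (A) on the projected limit $\bZ$, and gives formulas which lead from $\bT$ to $\bZ$ and back.

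The original proof is the only one we know of. Most of it is spent on deducing regular variation from sparse regular variation, and it does so by computing the spectral measure. The two angular vectors are compared on thin shells $\{t<|\bX|\leq(1+\epsilon)t\}$, on shifted orthants and face by face (Lemmas 2 and 3 there\footnote{Statement numbers refer to the arXiv version of \citet{mw21}.}). The resulting probabilities are shown to converge outside exceptional sets of parameters (Lemma 5), and (A) provides their behavior as $\epsilon\to0$. Finally, a measure is built from these limits through a multivariate distribution function, and the tail of $\bX$ is reassembled from a geometric sequence of shells (Lemma 4).

We borrow two ideas from that proof: the two angular vectors are close on a thin shell, and the tail is a union of such shells. Our contribution is the observation that the limit as $\epsilon\to0$ does not have to be computed, or even known to exist. For a Lipschitz function $f$, the quantity $\E[f(\bX/|\bX|)\mid|\bX|>t]$ eventually stays in a fixed interval of length $O(\epsilon)$. As it does not depend on $\epsilon$, it converges. This argument involves no faces, no exceptional sets and no distribution function, and it does not use (A). Once $\bT$ is known to exist, the formula for its law is a direct computation on the limit variables.

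\paragraph{Outline} Section \ref{sec:srv} recalls the definitions, states the theorem and gives an example which is not covered by (A). Section \ref{sec:conclusion} concludes. The proofs are in Appendix \ref{app:proofs}, the central argument being that of Section \ref{app:equivalence}. No result of \citet{mw21} is assumed.

\paragraph{Notation} Vectors are printed in bold. Inequalities, positive parts $(\cdot)_+$ and the subtraction of a scalar act on each coordinate. We set $\Sp=\{\bx\in\R^d_+:|\bx|=1\}$ and $B^d_+(0,1)=\{\bx\in\R^d_+:|\bx|\leq1\}$. Boundaries of subsets of $\Sp$ are taken in $\Sp$. The nonempty subsets of $\{1,\dots,d\}$ form the family $\Pd$. For such a set $\beta$ we write $|\beta|$ for its size, $\beta^c$ for its complement and $\bx_\beta=(x_j)_{j\in\beta}$. The faces
\[
C_\beta=\{\bu\in\Sp:\bu_\beta>\bo,\ \bu_{\beta^c}=\bo\}\,,\quad\beta\in\Pd\,,
\]
partition the simplex. Inclusions need not be strict, and $\min\emptyset=\infty$, $\max\emptyset=0$.

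\section{Sparse regular variation}\label{sec:srv}

\subsection{The projection and the two notions of regular variation}

Let $Y$ be a Pareto($\alpha$) variable, that is, $\P(Y>y)=y^{-\alpha}$ for $y\geq1$, and let it be independent of $\bT$. In terms of weak convergence, \eqref{eq:rv_intro} reads
\begin{equation}\label{eq:rv}
\P\big((|\bX|/t,\bX/|\bX|)\in\cdot\mid|\bX|>t\big)\overset{w}{\to}\P\big((Y,\bT)\in\cdot\big)\,,\quad t\to\infty\,,
\end{equation}
which we abbreviate to $\bX\in\RV(\alpha,\bT)$.

The Euclidean projection $\pi:\R^d_+\to\Sp$ is the continuous map given by
\begin{equation}\label{eq:pi}
\pi(\bv)=(\bv-\tau(\bv))_+\,,
\end{equation}
where $\tau(\bv)$ is the only real number $\tau$ for which $|(\bv-\tau)_+|=1$, see \citet{duchi}. Since $|(\bv-\tau)_+|>|\bv|$ for $\tau<0$, we have $\tau(\bv)\geq0$ whenever $|\bv|\geq1$.

\begin{defin}[\citealp{mw21}]
A random vector $\bX\in\R^d_+$ is called sparsely regularly varying when
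\begin{equation}\label{eq:srv}
\P\big((|\bX|/t,\pi(\bX/t))\in\cdot\mid|\bX|>t\big)\overset{w}{\to}\P\big((Y,\bZ)\in\cdot\big)\,,\quad t\to\infty\,,
\end{equation}
for some random pair $(Y,\bZ)$ in $[1,\infty)\times\Sp$ with $Y$ nondegenerate.
\end{defin}

The variable $Y$ is then Pareto($\alpha$) for some $\alpha>0$, and we write $\bX\in\SRV(\alpha,\bZ)$. Indeed, if $g$ is positive and measurable and $g(ty)/g(t)$ has a limit in $(0,\infty)$ for all $y$ in a set of positive measure, then the limit exists for all $y>0$ and is a power of $y$ \citep[Theorem 1.4.1]{bgt}. This applies to $g(t)=\P(|\bX|>t)$, and the power is negative because $Y$ is finite.

\subsection{Main result}

We keep the notation of \citet{mw21}. For $\beta\in\Pd$ and $\bx\in B^d_+(0,1)$, let
\begin{gather*}
\mathcal X^0_\beta=\{\bx\in B^d_+(0,1):\bx_{\beta^c}=\bo\}\,,\qquad
\mathcal X_\beta=\{\bx\in\mathcal X^0_\beta:\bx_\beta>\bo\}\,,\\
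A_\bx=\{\bu\in\Sp:\bu\geq\bx\}\,,\qquad
G_\beta(\bx)=\P(\bZ_\beta>\bx_\beta,\ \bZ_{\beta^c}\leq\bx_{\beta^c})\,,
\end{gather*}
and let $\lambda_\beta$ be the $|\beta|$-dimensional Lebesgue measure on $\mathcal X_\beta$. For $\gamma\supset\beta$ and $\bz\in\Sp$, put
\[
\phi_\gamma(\bz)_j=z_j+\frac{|\bz_{\gamma^c}|}{|\gamma|}\quad\text{if }j\in\gamma\,,\qquad
\phi_\gamma(\bz)_j=z_j+\frac{|\bz_{\gamma^c\setminus\{j\}}|}{|\gamma|+1}\quad\text{if }j\in\gamma^c\,,
\]
and define on $B^{|\beta|}_+(0,1)\times[0,1]^2$ the function
\[
H_{\beta,\gamma}(\bu,a,b)=\P\Big(\phi_\gamma(\bZ)_\beta\geq\bu,\ \min_{j\in\gamma\setminus\beta}\phi_\gamma(\bZ)_j>a,\ \max_{j\in\gamma^c}\phi_\gamma(\bZ)_j\leq b\Big)\,.
\]
Differentiability is understood relative to this domain. The original theorem assumes the following.
\begin{enumerate}
\item[(A)] Whenever $\beta\subset\gamma$ belong to $\Pd$, the function $H_{\beta,\gamma}$ is continuously differentiable at $(\bx_\beta,0,0)$ for $\lambda_\beta$-almost every $\bx\in\mathcal X_\beta$.
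\end{enumerate}

\begin{theo}[Equivalence of the two notions]\label{theo:main}
A random vector $\bX\in\R^d_+$ is regularly varying if and only if it is sparsely regularly varying. The limits are related as follows.
\begin{enumerate}
\item If $\bX\in\RV(\alpha,\bT)$, then $\bX\in\SRV(\alpha,\bZ)$ with limit $(Y,\bZ)=(Y,\pi(Y\bT))$. Let $\beta\in\Pd$ and $\bx\in\mathcal X^0_\beta$, with $x_j\neq1/|\beta|$ for all $j\in\beta$. Then
\begin{multline}\label{eq:direct}
G_\beta(\bx)=\E\bigg[\bigg(1\wedge\min_{j\in\beta_+}\Big(\frac{|\beta|\Theta_j-|\bT_\beta|}{|\beta|x_j-1}\Big)_+^\alpha\wedge\min_{j\in\beta^c}\big(|\bT_\beta|-|\beta|\Theta_j\big)_+^\alpha\\
-\max_{j\in\beta_-}\Big(\frac{|\beta|\Theta_j-|\bT_\beta|}{|\beta|x_j-1}\Big)_+^\alpha\bigg)_+\bigg]\,,
\end{multline}
where $\beta_+=\{j\in\beta:x_j>1/|\beta|\}$ and $\beta_-=\beta\setminus\beta_+$.

\item If $\bX\in\SRV(\alpha,\bZ)$, then $\bX\in\RV(\alpha,\bT)$, and the spectral measure is given by
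\begin{equation}\label{eq:shell_limit}
\P(\bZ\in\cdot\mid Y\leq r)\overset{w}{\to}\P(\bT\in\cdot)\,,\quad r\downarrow1\,.
\end{equation}

\item If in addition $\bZ$ satisfies {\rm(A)}, then for every $\beta\in\Pd$ and $\lambda_\beta$-almost every $\bx\in\mathcal X_\beta$,
\begin{equation}\label{eq:inverse}
\P(\bT\in A_\bx)=\P(\bZ\in A_\bx)+\frac1\alpha\sum_{\gamma\supset\beta}\mathrm dH_{\beta,\gamma}(\bx_\beta,0,0)\cdot\Big(\bx_\beta-\frac1{|\gamma|},-\frac1{|\gamma|},-\frac1{|\gamma|+1}\Big)\,.
\end{equation}
\end{enumerate}
\end{theo}

Point 1 is the first part of Theorem 1 of \citet{mw21}. Points 2 and 3 contain its second part, and (A) now only serves to give a meaning to the differentials in \eqref{eq:inverse}.

\begin{rem}[The inversion formula without (A)]\label{rem:inverse}
In all cases, the proof of point 3 shows that
\begin{equation}\label{eq:inverse_general}
\P(\bT\in B)=\P(\bZ\in B)-\frac1\alpha\,\frac{\mathrm d}{\mathrm dr}\,\P\big(\pi(r\bZ)\in B\big)\Big|_{r=1+}
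\end{equation}
for every Borel set $B$ with $\P(\bT\in\partial B)=0$. In particular this right derivative exists.
\end{rem}

\begin{ex}[A vector for which (A) fails]
Take $d=2$, $\alpha=1$ and $\bX=Y\bT$, where $\Theta_1$ lies in $(1/2,1)$ and has an atom at each rational point of this interval. Then $\bX\in\RV(1,\bT)$ and $Z_1=1\wedge(1/2+Y(\Theta_1-1/2))$. For $1/2<x<1$ we get
\[
H_{\{1\},\{1,2\}}(x,0,0)=\P(Z_1\geq x)-\P(Z_1=1)=\frac{\E[x\wedge\Theta_1]-1/2}{x-1/2}-\P(Z_1=1)\,.
\]
The left and right derivatives of $x\mapsto\E[x\wedge\Theta_1]$ differ by $\P(\Theta_1=x)$. So for every $x\in(1/2,1)$, each neighborhood of $(x,0,0)$ contains points at which $H_{\{1\},\{1,2\}}$ has no differential. Hence (A) does not hold.
\end{ex}

\section{Conclusion}\label{sec:conclusion}

Sparse regular variation and regular variation describe the same class of random vectors, so that methods based on the projection require exactly the usual hypothesis of the theory. The proof becomes short when the existence of the spectral measure is separated from its computation. Existence only uses the fact that $\pi(\bv)$ is close to $\bv/|\bv|$ when $|\bv|$ is slightly larger than $1$. The faces of the simplex and the functions $H_{\beta,\gamma}$ are needed for the explicit formulas alone.

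\appendix

\section{Proofs}\label{app:proofs}

We use the continuous mapping theorem and two other textbook facts \citep[Chapter 13]{klenke}. The first is the Portmanteau theorem. For probability measures on a metric space, $\mu_n\overset{w}{\to}\mu$ is equivalent to $\int f\,\mathrm d\mu_n\to\int f\,\mathrm d\mu$ for all bounded Lipschitz $f$, and it implies this convergence for all bounded measurable $f$ which are continuous $\mu$-almost everywhere. The second is that every sequence of probability measures on a compact metric space has a weakly convergent subsequence.

\subsection{A lemma on the projection}

The three points below correspond to Lemmas 2, 1 and 3 of \citet{mw21}, with a distance bound in place of the set inclusions of their Lemma 2.

\begin{lem}\label{lem:proj}
Let $\bv\in\R^d_+$.
\begin{enumerate}
\item[(i)] If $|\bv|\geq1$, then $\big|\pi(\bv)-\bv/|\bv|\big|\leq2(|\bv|-1)$.
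\item[(ii)] If $r\geq1$, then $\pi(r\pi(\bv))=\pi(r\bv)$.
\item[(iii)] Let $\gamma\in\Pd$ and $\bw=\bv-(|\bv_\gamma|-1)/|\gamma|$. Then $\pi(\bv)\in C_\gamma$ if and only if $\bw_\gamma>\bo$ and $\bw_{\gamma^c}\leq\bo$. In that case $\pi(\bv)=\bw_+$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Both $\pi(\bv)$ and $\bv/|\bv|$ lie between $\bo$ and $\bv$ and have norm $1$. So each of them is at distance $|\bv|-1$ from $\bv$.

(ii) The number $\sigma=\tau(r\pi(\bv))$ is nonnegative because $|r\pi(\bv)|\geq1$. Hence
\[
\pi(r\pi(\bv))=\big((r\bv-r\tau(\bv))_+-\sigma\big)_+=\big(r\bv-r\tau(\bv)-\sigma\big)_+\,.
\]
This vector has norm $1$, so it equals $\pi(r\bv)$ by \eqref{eq:pi}.

(iii) If $\pi(\bv)\in C_\gamma$, summing \eqref{eq:pi} over $\gamma$ gives $\tau(\bv)=(|\bv_\gamma|-1)/|\gamma|$. Thus $\pi(\bv)=\bw_+$, and the sign conditions follow. Conversely, they imply $|\bw_+|=\sum_{j\in\gamma}w_j=1$, so that $\pi(\bv)=\bw_+\in C_\gamma$.
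\end{proof}

\subsection{Proof of Theorem \ref{theo:main}}

\subsubsection{Point 1: the law of $\bZ$ from that of $\bT$}

This easy part follows the original computation. The convergence \eqref{eq:srv} is the image of \eqref{eq:rv} under the continuous map $(y,\bu)\mapsto(y,\pi(y\bu))$.

Set $D_j=|\beta|\Theta_j-|\bT_\beta|$ and apply Lemma \ref{lem:proj}(iii) with $\bv=Y\bT$ and $\gamma=\beta$, so that $w_j=(YD_j+1)/|\beta|$. Since $\bx_\beta\geq\bo$ and $\bx_{\beta^c}=\bo$, the event which defines $G_\beta(\bx)$ is $\{\bw_\beta>\bx_\beta,\ \bw_{\beta^c}\leq\bo\}$. Solving these inequalities for $1/Y>0$ turns them into
\[
\max_{j\in\beta_-}\Big(\frac{D_j}{|\beta|x_j-1}\Big)_+<\frac1Y<\min_{j\in\beta_+}\Big(\frac{D_j}{|\beta|x_j-1}\Big)_+\,,\qquad\frac1Y\leq\min_{j\in\beta^c}(-D_j)_+\,.
\]
Given $\bT$, the variable $Y^{-\alpha}$ is uniform on $(0,1)$. The conditions above confine it to a subinterval whose length is the integrand in \eqref{eq:direct}. \qed

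\subsubsection{Point 2: sparse regular variation implies regular variation}\label{app:equivalence}

Let $f:\Sp\to\R$ be $1$-Lipschitz for the $\ell^1$-norm, fix $r>1$, and set
\[
m(t)=\E\big[f(\bX/|\bX|)\mid|\bX|>t\big]\,,\qquad c_r=\E[f(\bZ)\mid Y\leq r]\,,\qquad S_t=\{t<|\bX|\leq rt\}\,.
\]
As $\P(Y=r)=0$, we may apply \eqref{eq:srv} to the functions $f(\bz)\ind\{y\leq r\}$ and $\ind\{y\leq r\}$. As $\P(Y\leq r)>0$, we may take the ratio, which gives
\[
\E\big[f(\pi(\bX/t))\mid S_t\big]\to c_r\,,\quad t\to\infty\,.
\]
On the shell $S_t$ we have $|f(\pi(\bX/t))-f(\bX/|\bX|)|\leq2(r-1)$ by Lemma \ref{lem:proj}(i). So there is $t_0=t_0(f,r)>0$ such that
\[
\big|\E\big[(f(\bX/|\bX|)-c_r)\,\ind_{S_t}\big]\big|\leq3(r-1)\,\P(S_t)\,,\quad t\geq t_0\,.
\]
The shells $S_t,S_{rt},S_{r^2t},\dots$ partition $\{|\bX|>t\}$. Adding the corresponding inequalities and dividing by $\P(|\bX|>t)$, we obtain
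\begin{equation}\label{eq:key}
|m(t)-c_r|\leq3(r-1)\,,\quad t\geq t_0\,.
\end{equation}
Hence $|m(t)-m(t')|\leq6(r-1)$ for $t,t'\geq t_0$. Since $m$ does not depend on $r$, and $r>1$ is arbitrary, $m(t)$ converges as $t\to\infty$ by Cauchy's criterion.

The simplex is compact, so the laws $\mu_t=\P(\bX/|\bX|\in\cdot\mid|\bX|>t)$ converge along some sequence $t_n\to\infty$ to the law of a vector $\bT$. For every $f$ as above, the limit of $m(t)$ must then be $\E[f(\bT)]$. Thus $\mu_t\overset{w}{\to}\P(\bT\in\cdot)$ as $t\to\infty$. For $y\geq1$ and $\P(\bT\in\partial B)=0$ it follows that
\[
\P\big(|\bX|>ty,\ \bX/|\bX|\in B\mid|\bX|>t\big)=\P\big(|\bX|>ty\mid|\bX|>t\big)\,\mu_{ty}(B)\to y^{-\alpha}\,\P(\bT\in B)\,,
\]
which is \eqref{eq:rv_intro}. Finally, letting $t\to\infty$ in \eqref{eq:key} gives $|\E[f(\bT)]-c_r|\leq3(r-1)$, and this proves \eqref{eq:shell_limit}. \qed

\subsubsection{Point 3: the law of $\bT$ from that of $\bZ$}

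By points 1 and 2 and the uniqueness of weak limits, we may take $\bZ=\pi(Y\bT)$ with $Y$ independent of $\bT$. For a Borel set $B\subset\Sp$ and $r\geq1$, let $K(r)=\P(\pi(r\bZ)\in B)$, so that $K(1)=\P(\bZ\in B)$. Given $Y>r$, the vector $Y\bT$ is distributed as $rY\bT$. By Lemma \ref{lem:proj}(ii) we therefore have $\P(\bZ\in B\mid Y>r)=K(r)$, which recovers Proposition 1 of \citet{mw21}. For $r>1$, the law of total probability gives
\[
K(1)=(1-r^{-\alpha})\,\P(\bZ\in B\mid Y\leq r)+r^{-\alpha}K(r)\,,
\]
that is,
\[
\P(\bZ\in B\mid Y\leq r)=K(1)-\frac{K(r)-K(1)}{r^\alpha-1}\,.
\]
Suppose that $\P(\bT\in\partial B)=0$ and let $r\downarrow1$. The left-hand side tends to $\P(\bT\in B)$ by \eqref{eq:shell_limit}, and $r^\alpha-1\sim\alpha(r-1)$. This proves \eqref{eq:inverse_general}.

We now take $B=A_\bx$ with $\bx\in\mathcal X_\beta$. The boundary of this set is contained in $\bigcup_{j\in\beta}\{\bu:u_j=x_j\}$, and each $\Theta_j$ has at most countably many atoms. So \eqref{eq:inverse_general} applies for $\lambda_\beta$-almost every $\bx$, and it remains to write $K$ in terms of the functions $H_{\beta,\gamma}$.

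Put $h=1-1/r\in[0,1)$ and apply Lemma \ref{lem:proj}(iii) with $\bv=r\bZ$ and $\gamma\supset\beta$. Since $|\bZ_\gamma|=1-|\bZ_{\gamma^c}|$, we have
\[
\frac{w_j}{r}=Z_j+\frac{|\bZ_{\gamma^c}|-h}{|\gamma|}=
\begin{cases}
\phi_\gamma(\bZ)_j-h/|\gamma|\,,&j\in\gamma\,,\\[2pt]
\big((|\gamma|+1)\,\phi_\gamma(\bZ)_j-h\big)/|\gamma|\,,&j\in\gamma^c\,.
\end{cases}
\]
Because $\bx_\beta>\bo$, the sets $A_\bx\cap C_\gamma$ with $\gamma\supset\beta$ partition $A_\bx$, and $\pi(r\bZ)\in A_\bx\cap C_\gamma$ holds exactly when $\bw_\beta\geq\bx_\beta$, $\bw_{\gamma\setminus\beta}>\bo$ and $\bw_{\gamma^c}\leq\bo$. Therefore
\[
K(r)=\sum_{\gamma\supset\beta}H_{\beta,\gamma}\Big((1-h)\bx_\beta+\frac h{|\gamma|},\ \frac h{|\gamma|},\ \frac h{|\gamma|+1}\Big)
=\sum_{\gamma\supset\beta}H_{\beta,\gamma}\big((\bx_\beta,0,0)-h\,\bxi_\gamma\big)\,,
\]
where $\bxi_\gamma=\big(\bx_\beta-1/|\gamma|,\,-1/|\gamma|,\,-1/(|\gamma|+1)\big)$. Each argument lies in the domain of $H_{\beta,\gamma}$, since $|\bx|\leq1$ and $|\beta|\leq|\gamma|$. We have $\mathrm dh/\mathrm dr=1$ at $r=1$, so under (A) the chain rule gives, for $\lambda_\beta$-almost every $\bx$,
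\[
K'(1+)=-\sum_{\gamma\supset\beta}\mathrm dH_{\beta,\gamma}(\bx_\beta,0,0)\cdot\bxi_\gamma\,.
\]
Substituting this into \eqref{eq:inverse_general} yields \eqref{eq:inverse}. \qed

\end{document}
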